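# When Are Sum-Scores Enough? A Characterization by Additivity, with Applications to Cognitive Diagnosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster analysis for cognitive diagnosis uses one sum-score per attribute, and relies on different attribute patterns having different expected scores. We determine the models for which this holds on every complete test, that is, on every test containing a single-attribute item for each attribute. A model is an arbitrary family of item response functions, with positive scoring weights, whose members can be attached to any attributes. For binary attributes, it is necessary and sufficient that a larger weighted count of mastered attributes never lowers the probability of success. For continuous attributes, provided some item is continuous and strictly increasing in three or more attributes, it is necessary and sufficient that every item be ordered by the weighted sum of its attributes on one common scale, which is then an interval scale. No link function is assumed. When the condition fails, the expected scores on some complete test rank two subjects wrongly on every attribute on which they differ. When it holds, the expected scores are an optimal transport of the attributes. This yields finite-sample guarantees for labeling clusters by linear assignment, when the set of binary patterns is known, and for scoring by linear programming, when the population distribution is known. We also characterize the linear statistics, with one component per attribute, that separate the patterns under every strictly monotone model with a given Q-matrix.

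Key words: additive conjoint measurement, cluster analysis, cognitive diagnosis, optimal transport, sum-scores.

## 1. Introduction

Tests that measure several attributes are often reported through subscores, each item counting toward every attribute that it requires. For a single attribute, the justification of such scores is well understood. Statistical sufficiency of the sum-score essentially forces the Rasch model, and sufficiency of a weighted score forces the two-parameter logistic model (Birnbaum, 1968; Andersen, 1977). If the score need only order subjects correctly on long tests, monotone item response functions are enough (Mokken, 1971; Grayson, 1988). Once items require several attributes, strength on one attribute raises the scores of others, and monotonicity no longer settles the matter.

Chiu, Douglas, and Li (2009) met this problem when they proposed clustering the vector $\boldsymbol W$ of attribute sum-scores in place of fitting a cognitive diagnosis model. They showed that hierarchical clustering recovers the latent classes on long tests if the classes have distinct expected scores, and they verified that condition for the DINA model. They left open which models satisfy it, what statistic should be used for the others, and how the clusters should be labeled.

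Later work verified the condition for the DINO model (Chiu & Köhn, 2015a) and reached further models by modifying the statistic (Chiu & Köhn, 2015b, 2016). Other nonparametric methods work with the item responses themselves (Chiu & Douglas, 2013; Chiu, Sun, & Bian, 2018; Cui, Liu, & Xu, 2023). We know of no earlier characterization of the models for which the sum-scores suffice.

The main objective of this paper is to give that characterization, for binary attributes and for continuous traits. The result is a nonparametric counterpart of the Rasch and Birnbaum theorems. Sufficiency is replaced by the much weaker requirement that distinct attribute vectors have distinct expected scores on every complete test. The link functions are then unrestricted, but the items must be additive, with the scoring weights as loadings. For continuous traits, this conclusion needs one item that is continuous and strictly increasing in at least three attributes. It shows that an interval scale follows from the validity of the scores. Additivity in turn makes the map from attributes to expected scores an optimal transport map, which can be inverted without knowing the item response functions.

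Section 2 introduces the models, and Section 3 proves the characterization and examines the role of the number of attributes. Section 4 develops two methods of classification from sum-scores. Section 5 treats statistics for models that are not additive, and Section 6 discusses the results and their limits.

## 2. Item Response Models and Sum-Scores

### 2.1. Models and Tests

Each attribute takes values in a set $\Lambda\subseteq\mathbb R$. Our main interest is in $\Lambda=\{0,1\}$ and in open intervals.

An *item form* with $r$ slots is a pair $(\boldsymbol a,p)$, where $\boldsymbol a\in(0,\infty)^r$ contains scoring weights and $p:\Lambda^r\to[0,1]$ gives the probability of a correct response. A form is *pure* if $r=1$ and $p$ is strictly increasing. A *model* is any set of forms that contains a pure form.

An item on a test of $K$ attributes is obtained by attaching the slots of a form to distinct attributes. Item $j$ then has a response function $p_j(\boldsymbol\alpha)$, $\boldsymbol\alpha\in\Lambda^K$, and a weight vector $\boldsymbol a_j\in\mathbb R^K$ that is zero on the attributes it does not require. With *unit weights*, $\boldsymbol a_j$ is the row $\boldsymbol q_j$ of the Q-matrix.

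A *test* is a finite list of items with real shares $n_j>0$, which represent the numbers or proportions of items of each kind. It is *complete* if every attribute has a pure item. Responses are independent given $\boldsymbol\alpha$. A correct response to an item of kind $j$ adds $\boldsymbol a_j$ to the score vector $\boldsymbol W$, so the expected score is

$$\boldsymbol T(\boldsymbol\alpha)=\sum_j n_j\,p_j(\boldsymbol\alpha)\,\boldsymbol a_j. \tag{1}$$

Unit weights give the statistic of Chiu et al. (2009).

Allowing a form to be attached to any attributes means that the model does not depend on the names of the attributes. This is true of the DINA model (Junker & Sijtsma, 2001), the DINO model (Templin & Henson, 2006), the Reduced RUM (Hartz, 2002), the GDM (von Davier, 2008), and the usual multidimensional item response models (Reckase, 2009). Subfamilies and mixtures of forms on the same $\Lambda$ are also allowed.

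### 2.2. Separation and Additivity

**Definition 1.** A model is *separating* if $\boldsymbol T$ is one-to-one on $\Lambda^K$ for every $K$ and every complete test.

**Definition 2.** A model is *additive* if there is a strictly increasing $u:\Lambda\to\mathbb R$ such that every form satisfies

$$\sum_k a_ku(x_k)>\sum_k a_ku(y_k)\quad\Longrightarrow\quad p(\boldsymbol x)\ge p(\boldsymbol y). \tag{2}$$

The first lemma shows that a failure of separation cannot be repaired by a better method of clustering.

**Lemma 1.** *Consider a complete test with unit weights and $0<p_j<1$, on which $\boldsymbol T(\boldsymbol\alpha)=\boldsymbol T(\boldsymbol\beta)$. Administer $\lfloor mn_j\rfloor$ items of kind $j$. For any rules that choose between $\boldsymbol\alpha$ and $\boldsymbol\beta$ from $\boldsymbol W$, the sum of the two error probabilities stays bounded away from zero as $m\to\infty$.*

*Proof:* Let $X_j$ and $X_j^*$ be the numbers correct of kind $j$ under $\boldsymbol\alpha$ and $\boldsymbol\beta$. Choose integers $d_j=mn_j\{p_j(\boldsymbol\alpha)-p_j(\boldsymbol\beta)\}+O(1)$. The integer vector $\sum_jd_j\boldsymbol q_j$ is bounded, so bounded changes to the $d_j$ of the pure items make it zero.

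The variables $X_j$ and $X_j^*+d_j$ have means within $O(1)$ of each other and standard deviations of exact order $\sqrt m$. By the local de Moivre–Laplace theorem, they can be coupled to agree with probability bounded away from zero. Couple them independently over $j$. When all pairs agree, the two score vectors are equal, and the rule errs under one of the two hypotheses. □

## 3. Theory for Separation by Sum-Scores

### 3.1. The Characterization

We first convert separation into a system of linear inequalities. The use of linear duality for representation problems goes back to Scott (1964).

Call a pair $(s,t)\in\Lambda^2$ with $s>t$ a *step*. A function $v$ on a set $\mathcal P$ of steps is always extended by $v(t,s)=-v(s,t)$ and $v(s,s)=0$. Call $v$ *admissible* on $\mathcal P$ if it is nonnegative on $\mathcal P$, is not identically zero, and satisfies

$$p(\boldsymbol x)>p(\boldsymbol y)\quad\Longrightarrow\quad\sum_k a_kv(x_k,y_k)\ge0 \tag{3}$$

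for every form in the model and all $\boldsymbol x,\boldsymbol y$ for which the sum is defined.

**Lemma 2.** *For any $\Lambda$, a model is separating if and only if every finite nonempty set of steps has an admissible function. If the model is not separating, there are also a complete test and $\boldsymbol\alpha\ne\boldsymbol\beta$ such that*

$$(\alpha_k-\beta_k)\{T_k(\boldsymbol\alpha)-T_k(\boldsymbol\beta)\}<0\quad\text{whenever }\alpha_k\ne\beta_k. \tag{4}$$

*Proof:* Suppose admissible functions exist. Given a complete test and $\boldsymbol\alpha\ne\boldsymbol\beta$, take $v$ admissible on the steps formed by their unequal coordinates. Then

$$\sum_kv(\alpha_k,\beta_k)\{T_k(\boldsymbol\alpha)-T_k(\boldsymbol\beta)\}=\sum_jn_j\{p_j(\boldsymbol\alpha)-p_j(\boldsymbol\beta)\}\sum_ka_{jk}v(\alpha_k,\beta_k).$$

By (3), every term on the right is nonnegative. A pure item for an attribute with $v(\alpha_k,\beta_k)\ne0$ gives a positive term. Hence $\boldsymbol T(\boldsymbol\alpha)\ne\boldsymbol T(\boldsymbol\beta)$.

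Conversely, suppose that a finite nonempty $\mathcal P$ has no admissible function. By compactness of the unit simplex in $\mathbb R^{\mathcal P}$, finitely many instances of (3) already have no common solution in that simplex. Index them by $c$ and write them as $\sum_{\pi\in\mathcal P}\ell_{c\pi}v(\pi)\ge0$. The minimax theorem gives $\lambda_c\ge0$ with

$$\sum_c\lambda_c\ell_{c\pi}<0\quad\text{for every }\pi\in\mathcal P. \tag{5}$$

Discard the instances with $\lambda_c=0$, and let $\bar r$ be the largest number of slots in those that remain.

We now build a test. Create a group of $\bar r$ attributes, numbered modulo $\bar r$, for each step in $\mathcal P$, for each reversed step, and for each pair $(s,s)$ occurring in the instances. On the group belonging to $(s,t)$, give $\boldsymbol\alpha$ the value $s$ and $\boldsymbol\beta$ the value $t$.

Let instance $c$ involve the form $(\boldsymbol a,p)$ and the vectors $\boldsymbol x,\boldsymbol y$. For each $i=1,\ldots,\bar r$, include two items of this form, each with share $\lambda_c/\{p(\boldsymbol x)-p(\boldsymbol y)\}$. The first attaches slot $k$ to attribute $k+i$ of the group $(x_k,y_k)$. The second attaches it to attribute $k+i$ of the group $(y_k,x_k)$. In both items, distinct slots receive distinct attributes.

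As $i$ varies, each slot visits every attribute of its group once. At any attribute of the group $(s,t)$, instance $c$ therefore contributes

$$\lambda_c\Bigg(\sum_{k:(x_k,y_k)=(s,t)}a_k-\sum_{k:(y_k,x_k)=(s,t)}a_k\Bigg)$$

to $\boldsymbol T(\boldsymbol\alpha)-\boldsymbol T(\boldsymbol\beta)$. This equals $\lambda_c\ell_{c\pi}$ if $(s,t)=\pi\in\mathcal P$, its negative if $(t,s)=\pi$, and zero if $s=t$. By (5), the total is negative where $\alpha_k>\beta_k$, positive where $\alpha_k<\beta_k$, and zero elsewhere.

Finally, add a pure item for each attribute. It affects only that attribute, with the sign of $\alpha_k-\beta_k$. Small positive shares preserve (4), and suitable positive shares give $\boldsymbol T(\boldsymbol\alpha)=\boldsymbol T(\boldsymbol\beta)$. □

For binary attributes there is only one step, and Lemma 2 will be enough. For continuous attributes, the function $v$ may depend on $\mathcal P$, may vanish on some steps, and need not be a difference. The next two lemmas remove these difficulties. When $\Lambda$ is an open interval, call a form *regular* if it has at least three slots and $p$ is continuous and strictly increasing in each argument.

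**Lemma 3.** *Let $\Lambda$ be an open interval. If a separating model contains a regular form, there is a function $v$, positive on all steps, that satisfies* (3) *for every form and all $\boldsymbol x,\boldsymbol y$.*

*Proof:* Fix all but the first three arguments of the regular form, and call the resulting function $P$. The fixed slots contribute nothing to (3).

For steps $\pi$ and $\pi^*$, write $\pi\to\pi^*$ if, for some ordering $i,j,k$ of the three slots, the vectors defined by

$$(x_i,y_i)=(x_j,y_j)=\pi,\qquad (y_k,x_k)=\pi^*$$

have $P(\boldsymbol x)>P(\boldsymbol y)$. Put $L=2\max_ka_k/\min_ka_k$. By (3), a function admissible on a set containing both steps satisfies

$$v(\pi^*)\le Lv(\pi)\quad\text{if }\pi\to\pi^*. \tag{6}$$

We claim that every step can be reached from every step along these arrows. Fix $\pi$ and $t\in\Lambda$. Let $S$ be the set of $s>t$ for which $(s,t)$ is reached from $\pi$ by a path of positive length. By continuity and strict monotonicity, $S$ contains all $s>t$ sufficiently close to $t$. By monotonicity, $S$ is an interval with lower endpoint $t$.

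Suppose that $b=\sup S$ belongs to $\Lambda$. Among the three vectors having $b$ in one slot and $t$ in the others, choose one that minimizes $P$, say with $b$ in slot $k$. The vector with $t$ in slot $k$ and $b$ in the other two slots has a strictly larger value of $P$. By continuity, $(s,t)\to(s^*,t)$ for some $t<s<b<s^*$. Since $s\in S$, this contradicts the definition of $b$ and proves the claim.

Fix a step $\pi_0$. For every step $\pi$, choose a closed path through $\pi_0$ and $\pi$, of length $n(\pi)$. Given a finite nonempty $\mathcal P$, apply Lemma 2 to all the steps on the paths chosen for its members. If the resulting function vanished at one of these steps, it would vanish at all of them by (6). It is therefore positive. After scaling so that $v(\pi_0)=1$, we have

$$L^{-n(\pi)}\le v(\pi)\le L^{n(\pi)},\qquad\pi\in\mathcal P.$$

These bounds do not depend on $\mathcal P$. Each instance of (3) defines a closed subset of the compact product of these intervals over all steps. We have shown that any finitely many of those subsets intersect, so all of them do. □

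We use the following theorem of Debreu (1960; see also Wakker, 1989). Let $P$ be continuous and strictly increasing in each argument on a product of at least three intervals. Suppose that the order of $P(\boldsymbol x)$ and $P(\boldsymbol y)$ is unchanged whenever a coordinate common to $\boldsymbol x$ and $\boldsymbol y$ is replaced by another common value. Then $P$ is a strictly increasing function of $\sum_ku_k(x_k)$ for some continuous, strictly increasing $u_k$. These functions are unique up to additive constants and a common positive factor.

The next argument is related to the finding of Tversky (1969) that transitivity makes an additive difference model linear in three or more dimensions; see also Fishburn (1991). Here only the one-sided implication (3) is available, and $v$ is not assumed to be continuous.

**Lemma 4.** *Under the conditions of Lemma 3, there are a continuous, strictly increasing $u$ and an $\varepsilon>0$ such that $v(s,t)=u(s)-u(t)$ whenever $|u(s)-u(t)|<\varepsilon$.*

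*Proof:* Let $P$ be as before. Suppose that $x_k=y_k$ and $P(\boldsymbol x)>P(\boldsymbol y)$. The inequality survives a small decrease of $x_k$. Because $v$ is positive on steps, (3) then gives

$$\sum_{i\ne k}a_iv(x_i,y_i)>0. \tag{7}$$

Suppose that another common value in slot $k$ produced vectors with $P(\tilde{\boldsymbol x})\le P(\tilde{\boldsymbol y})$. Decrease one other coordinate of both $\boldsymbol x$ and $\tilde{\boldsymbol x}$ by the same small amount. Then $P(\boldsymbol x)>P(\boldsymbol y)$ and $P(\tilde{\boldsymbol x})<P(\tilde{\boldsymbol y})$, so the sum in (7) is both positive and negative. This contradiction shows that Debreu's theorem applies to $P$. Let $u_1,u_2,u_3$ be the functions that it provides.

Choose $\varepsilon_0>0$ smaller than the length of the range of every $u_k$. For each $k$ and each $0<z<\varepsilon_0$, select any step $(s,t)$ with $u_k(s)-u_k(t)=z$, and put $f_k(z)=a_kv(s,t)>0$. Extend $f_k$ to an odd function on $(-\varepsilon_0,\varepsilon_0)$. By (3),

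$$z_1+z_2+z_3>0\quad\Longrightarrow\quad f_1(z_1)+f_2(z_2)+f_3(z_3)\ge0. \tag{8}$$

Let $b_k=\limsup_{z\downarrow0}f_k(z)$. For any ordering $i,j,k$, (8) gives $f_i(z)\ge f_j(z^*)+f_k(z^{**})$ when the arguments are positive and $z^*+z^{**}<z$. Thus the $b_k$ are finite and $b_i\ge b_j+b_k$. Adding these three inequalities shows that all $b_k$ are zero.

Also by (8),

$$f_j(z^*)-f_i(z)\le f_k(w)\quad\text{whenever }w>z^*-z.$$

Taking $z^*=z$ and $w\downarrow0$ shows that the three functions coincide. Call the common function $f$. The same inequality then shows that $f$ is continuous. The selections for slot 1 can be changed while those for slot 2 are kept, so $a_1v(s,t)=f(u_1(s)-u_1(t))$ for every pair with $|u_1(s)-u_1(t)|<\varepsilon_0$.

By continuity, the conclusion of (8) also holds when $z_1+z_2+z_3=0$. It then holds with equality, because $f$ is odd. This is Cauchy's equation on an interval, so $f(z)=\lambda z$ with $\lambda>0$. Take $u=\lambda u_1/a_1$ and $\varepsilon=\lambda\varepsilon_0/a_1$. □

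These lemmas now give the main result. We write $u(\boldsymbol\alpha)$ for the vector with entries $u(\alpha_k)$.

**Theorem 1.** *Suppose either that $\Lambda=\{0,1\}$, or that $\Lambda$ is an open interval and the model contains a regular form. The following statements are equivalent.*

(a) *The model is separating.*

(b) *On every complete test, any $\boldsymbol\alpha\ne\boldsymbol\beta$ are ranked correctly by at least one expected score: $(\alpha_k-\beta_k)\{T_k(\boldsymbol\alpha)-T_k(\boldsymbol\beta)\}>0$ for some $k$.*

(c) *The model is additive.*

(d) *There is a strictly increasing $u$ such that, for every complete test and all distinct $\boldsymbol\alpha_1,\ldots,\boldsymbol\alpha_M$, the identity is the only permutation $\sigma$ that maximizes*

$$\sum_{m=1}^Mu(\boldsymbol\alpha_{\sigma(m)})'\,\boldsymbol T(\boldsymbol\alpha_m). \tag{9}$$

*If these statements fail, some complete test shows the reversal* (4)*. If they hold and $\Lambda$ is an interval, the function $u$ in* (2) *can be taken continuous, and it is then unique up to a positive affine transformation.*

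*Proof:* Assume (a). If $\Lambda=\{0,1\}$, Lemma 2 gives $v(1,0)>0$, and (3) is the contrapositive of (2) with $u(s)=s$.

If $\Lambda$ is an interval, take $u$ and $\varepsilon$ from Lemma 4. For any form, (3) gives (2) whenever $u(\boldsymbol x)$ and $u(\boldsymbol y)$ differ by less than $\varepsilon$ in each coordinate. For general $\boldsymbol x$ and $\boldsymbol y$, divide the segment from $u(\boldsymbol y)$ to $u(\boldsymbol x)$ into short pieces. The segment lies in the convex set $u(\Lambda)^r$, and the weighted sum increases strictly on each piece, so $p$ does not decrease. This proves (c).

Assume (c). The objective (9) equals

$$\sum_jn_j\sum_m\{\boldsymbol a_j'u(\boldsymbol\alpha_{\sigma(m)})\}\,p_j(\boldsymbol\alpha_m).$$

For each $j$, the sequences $\boldsymbol a_j'u(\boldsymbol\alpha_m)$ and $p_j(\boldsymbol\alpha_m)$ are similarly ordered. By the rearrangement inequality, the identity maximizes every inner sum, so any maximizer of (9) must do the same. For a pure item on attribute $k$, both sequences are strictly increasing functions of $\alpha_{mk}$, and maximality forces $\alpha_{\sigma(m)k}=\alpha_{mk}$ for all $m$. Completeness gives (d).

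Statement (d) with $M=2$ gives $\{u(\boldsymbol\alpha)-u(\boldsymbol\beta)\}'\{\boldsymbol T(\boldsymbol\alpha)-\boldsymbol T(\boldsymbol\beta)\}>0$. This implies (b), which implies (a). The reversal is part of Lemma 2.

Finally, let $u$ be continuous and satisfy (2). Small perturbations of $\boldsymbol x$ show that the regular form is a strictly increasing function of $\sum_ka_ku(x_k)$. Uniqueness of $u$ now follows from Debreu's theorem. □

Statement (d) is strict cyclical monotonicity, the property that underlies optimal transport under squared distance (Rockafellar, 1966). Note also that the inequalities (4) survive small changes in the shares and the response probabilities. The harm done by nonadditivity is therefore not confined to exact ties.

### 3.2. Examples

With binary attributes and unit weights, Theorem 1 gives the list sought by Chiu et al. (2009). It consists of the models in which *a subject who has more of an item's required attributes is never less likely to answer it correctly*. Patterns with equal counts may be ordered in any way. The list includes DINA items, DINO items, all nondecreasing functions of the count, all monotone items on at most two attributes, and arbitrary mixtures of these.

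Consider next an item $F(\sum_k\gamma_k\alpha_k)$ with $F$ strictly increasing and $\gamma_k>0$. This covers the main-effects GDM and, with $\gamma_k=-\log r_k^*$, the Reduced RUM. Such an item is on the list exactly when, for every $m$, its $m+1$ smallest effects total at least as much as its $m$ largest. For three attributes, this is the triangle inequality.

A failure can already occur with $K=3$. Let $\boldsymbol\alpha=(1,1,0)$ and $\boldsymbol\beta=(0,0,1)$, and give equal shares to the six items in Table 1. All of them can be Reduced RUM items. The components of $\boldsymbol T(\boldsymbol\alpha)-\boldsymbol T(\boldsymbol\beta)$ are proportional to $0.2+0.4-0.6$, $0.2+0.4-0.6$, and $-0.2+0.8-0.6$, and all three are zero. Every item distinguishes the two patterns, yet by Lemma 1 no rule based on $\boldsymbol W$ does so consistently.

TABLE 1. A complete test on which two patterns have the same expected scores.

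| $\boldsymbol q_j$ | 100 | 010 | 001 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|
| $p_j(\boldsymbol\alpha)$ | 0.6 | 0.6 | 0.4 | 0.7 | 0.7 | 0.1 |
| $p_j(\boldsymbol\beta)$ | 0.4 | 0.4 | 0.6 | 0.3 | 0.3 | 0.7 |

For continuous traits, compensatory items with any nondecreasing links are separating when the weights are proportional to the loadings. By the uniqueness in Debreu's theorem, no other positive weights will do for a regular compensatory form.

A noncompensatory form $\prod_k\{1+e^{-(x_k-b_k)}\}^{-1}$ on $\Lambda=\mathbb R$, with at least three slots and unequal difficulties, belongs to no separating model, whatever its positive weights. Additivity would make the logarithms of its factors affine functions of one another. Their behavior at $\pm\infty$ would then force them to be equal.

The requirement of three slots cannot be dropped. With unit weights, any model whose forms are nondecreasing and have at most two slots is separating, because $v(s,t)=\operatorname{sign}(s-t)$ satisfies (3).

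### 3.3. The Number of Attributes

In the binary case, a form with $r$ slots that violates (2) causes a failure on at most $4r$ attributes, by the construction in Lemma 2. In the continuous case, the number needed depends on the size of the violation. In the following basic example it is logarithmic.

**Proposition 1.** *Let $\Lambda=\mathbb R$, and use unit weights. Let the model consist of a pure form and the form $F(\gamma_1x_1+\gamma_2x_2+\gamma_3x_3)$, where $F$ is strictly increasing, $1=\gamma_3\le\gamma_2\le\gamma_1=1+\eta$, and $\eta>0$. Separation fails on a complete test with $K\le12+6\log_{3/2}(1+1/\eta)$. It holds on every complete test with $2\eta K3^{K/2}<1$.*

*Proof:* Let $n$ be the least integer with $(2/3)^n<\eta/(1+\eta)$, and take the steps $\pi_i=((2/3)^i,0)$, $0\le i\le n$. Raising slots 1 and 2 by $\pi_{i+1}$ outweighs lowering slot 3 by $\pi_i$, so (3) gives $v(\pi_i)\le2v(\pi_{i+1})$. Raising slot 1 by $\pi_0$ outweighs lowering slot 3 by $\pi_0$ and slot 2 by $\pi_n$, so $v(\pi_n)\le0$. These instances force $v=0$. The construction in Lemma 2 turns them into a failure on $6(n+1)$ attributes.

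For the second statement, let $\boldsymbol h=\boldsymbol\alpha-\boldsymbol\beta\ne\boldsymbol0$, and let $s_j$ be the sign of $p_j(\boldsymbol\alpha)-p_j(\boldsymbol\beta)$. Then $s_j\boldsymbol q_j'\boldsymbol h\ge-2\eta\|\boldsymbol h\|_\infty$ for all $j$.

We use a sensitivity theorem of Cook, Gerards, Schrijver, and Tardos (1986). Consider two feasible systems of linear inequalities with the same integer matrix, which has $K$ columns and subdeterminants at most $D$ in absolute value. If their right sides differ by at most $d$, every solution of one system is within $KDd$ of a solution of the other, in the maximum norm.

Here $D\le3^{K/2}$ by Hadamard's inequality. Hence some $\boldsymbol v$ satisfies $s_j\boldsymbol q_j'\boldsymbol v\ge0$ for all $j$, with $\|\boldsymbol v-\boldsymbol h\|_\infty<\|\boldsymbol h\|_\infty$. At a coordinate where $|h_k|$ is largest, $v_kh_k>0$. Every item contributes nonnegatively to $\boldsymbol v'\{\boldsymbol T(\boldsymbol\alpha)-\boldsymbol T(\boldsymbol\beta)\}$, and the pure item on attribute $k$ contributes positively. □

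If incomplete tests are also considered, exact additivity is forced for a fixed number of attributes, and forms need not be transferable between attributes. Call a bank of items *lossless* if, on every test drawn from it, $\boldsymbol T(\boldsymbol\alpha)=\boldsymbol T(\boldsymbol\beta)$ implies $p_j(\boldsymbol\alpha)=p_j(\boldsymbol\beta)$ for all items of that test.

**Proposition 2.** *Fix $K\ge3$ and an open interval $\Lambda$. Consider a bank of items with unit weights, each continuous and strictly increasing in its required attributes. Suppose that the bank has items with q-vectors $\boldsymbol1$, $\boldsymbol e_k$, and $\boldsymbol1-\boldsymbol e_k$ for every unit vector $\boldsymbol e_k$. It is lossless if and only if there are continuous, strictly increasing $u_1,\ldots,u_K$ such that every $p_j$ is a strictly increasing function of $\sum_kq_{jk}u_k(\alpha_k)$.*

*Proof:* Given such functions, take the inner product of $\boldsymbol T(\boldsymbol\alpha)-\boldsymbol T(\boldsymbol\beta)$ with the vector of differences $u_k(\alpha_k)-u_k(\beta_k)$. Item $j$ contributes a nonnegative term, which is zero only if $p_j(\boldsymbol\alpha)=p_j(\boldsymbol\beta)$. The bank is thus lossless.

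Conversely, let $P$ be an item with q-vector $\boldsymbol1$, and let $p$ be any item, with required attributes $S$. We claim that $p$ and $P$ order alike any two vectors that agree outside $S$. Otherwise, after interchanging the vectors if necessary and making a small change within $S$, we have $p(\boldsymbol\alpha)>p(\boldsymbol\beta)$ and $P(\boldsymbol\alpha)<P(\boldsymbol\beta)$. A further small change gives $\alpha_k>\beta_k$ for all $k\notin S$.

Form a test from $p$, $P$, and the pure items outside $S$, with shares $1/|p_j(\boldsymbol\alpha)-p_j(\boldsymbol\beta)|$. Then

$$\boldsymbol T(\boldsymbol\alpha)-\boldsymbol T(\boldsymbol\beta)=\sum_{k\in S}\boldsymbol e_k+\sum_{k\notin S}\boldsymbol e_k-\boldsymbol1=\boldsymbol0,$$

which contradicts losslessness. Applied to the items $\boldsymbol1-\boldsymbol e_k$, the claim verifies the hypothesis of Debreu's theorem for $P$. It then transfers the additive representation from $P$ to every item. □

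## 4. Classification from Sum-Scores

Theorem 1(d) suggests matching observed scores with attribute vectors so as to maximize an inner product. For one attribute, this amounts to ranking by the sum-score. For several, it is the construction behind the multivariate ranks of Chernozhukov, Galichon, Hallin, and Henry (2017). We now show that it tolerates sampling error.

List the $J$ items individually, so that $n_j=1$. Let $\boldsymbol A$ have rows $\boldsymbol a_j'$, with row sums at most $R$. The $N$ subjects are sampled independently. Their attribute vectors, expressed on the additive scale, are $\boldsymbol x_1,\ldots,\boldsymbol x_N$. We consider two cases.

* **Binary case.** The $\boldsymbol x_i$ lie in $\{0,1\}^K$, the test is complete, and the items satisfy (2). Let $\delta_k>0$ be the sum of $a_{jk}\{p_j(1)-p_j(0)\}$ over the pure items for attribute $k$.
* **Continuous case.** The $\boldsymbol x_i$ lie in $[0,1]^K$, and $p_j(\boldsymbol x)=F_j(\boldsymbol a_j'\boldsymbol x)$. For some $\mu>0$, we have $F_j(t)-F_j(s)\ge\mu(t-s)$ whenever $0\le s<t\le\boldsymbol a_j'\boldsymbol1$. Pure items are not required.

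Neither procedure below uses the response functions, the $\delta_k$, or $\mu$. Write $\boldsymbol E_i=\boldsymbol W_i-\boldsymbol T(\boldsymbol x_i)$ and $\omega_k=\sum_ja_{jk}^2$. The inequality of Hoeffding (1963) gives

$$\Pr(|E_{ik}|\ge t)\le2\exp(-2t^2/\omega_k). \tag{10}$$

**Lemma 5.** *There are measures $\nu_j$ on $[0,R]$, each of mass at most one, with the following property. Put*

$$\Phi(\boldsymbol z)=\sum_j\int(\boldsymbol a_j'\boldsymbol z-t)_+\,\nu_j(dt),\qquad B(\boldsymbol z,\boldsymbol x)=\Phi(\boldsymbol z)-\Phi(\boldsymbol x)-\boldsymbol T(\boldsymbol x)'(\boldsymbol z-\boldsymbol x).$$

*For every attribute vector $\boldsymbol x$ and every $\boldsymbol z\in[0,1]^K$, we have $B(\boldsymbol z,\boldsymbol x)\ge\frac12\sum_k\delta_k|z_k-x_k|$ in the binary case, and $B(\boldsymbol z,\boldsymbol x)\ge\frac\mu2\|\boldsymbol A(\boldsymbol z-\boldsymbol x)\|^2$ in the continuous case.*

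*Proof:* A nondecreasing $G_j:(0,R]\to[0,1]$ defines a measure $\nu_j$ of mass at most one with $\int_0^wG_j(t)\,dt=\int(w-t)_+\nu_j(dt)$ for $0\le w\le R$. Item $j$ then contributes

$$\int_{\boldsymbol a_j'\boldsymbol x}^{\boldsymbol a_j'\boldsymbol z}\{G_j(t)-p_j(\boldsymbol x)\}\,dt \tag{11}$$

to $B$. In the continuous case, take $G_j=F_j$, extended as a constant beyond $\boldsymbol a_j'\boldsymbol1$. Then (11) is at least $\frac\mu2\{\boldsymbol a_j'(\boldsymbol z-\boldsymbol x)\}^2$.

In the binary case, take $G_j=\{p_j(0)+p_j(1)\}/2$ for a pure item on attribute $k$. Then (11) equals $\frac12a_{jk}\{p_j(1)-p_j(0)\}|z_k-x_k|$. For any other item, take $G_j(t)=\max\{p_j(\boldsymbol y):\boldsymbol a_j'\boldsymbol y<t\}$. By (2), $G_j(t)\le p_j(\boldsymbol x)$ for $t\le\boldsymbol a_j'\boldsymbol x$. By definition, $G_j(t)\ge p_j(\boldsymbol x)$ for larger $t$. Hence (11) is nonnegative. □

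### 4.1. Labeling Clusters

Suppose that the set $\mathcal S$ of binary patterns in the population is known. It may contain all $2^K$ patterns, or only those allowed by a hierarchy. The proportions $\zeta_{\boldsymbol\alpha}>0$ are unknown.

Form $M=|\mathcal S|$ clusters from the $\boldsymbol W_i$ by single or complete linkage in the maximum norm. Then label them one-to-one with the members of $\mathcal S$, so as to maximize the sum of the inner products of the labels with the cluster means. This linear assignment problem can be solved in time polynomial in $M$ (Kuhn, 1955), which avoids a search through $M!$ permutations.

**Theorem 2.** *In the binary case, with $\mathcal S$ known and $\delta=\min_k\delta_k$, this procedure gives every subject the correct attribute pattern with probability at least*

$$1-2N\sum_k\exp\{-\delta^2/(8\omega_k)\}-\sum_{\boldsymbol\alpha\in\mathcal S}(1-\zeta_{\boldsymbol\alpha})^N.$$

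*Proof:* By (10), with at least this probability all patterns are sampled and all $|E_{ik}|<\delta/4$. Adding the bounds for $B(\boldsymbol\alpha,\boldsymbol\beta)$ and $B(\boldsymbol\beta,\boldsymbol\alpha)$ gives

$$(\boldsymbol\alpha-\boldsymbol\beta)'\{\boldsymbol T(\boldsymbol\alpha)-\boldsymbol T(\boldsymbol\beta)\}\ge\delta\|\boldsymbol\alpha-\boldsymbol\beta\|_1.$$

Distinct patterns thus have expected scores at least $\delta$ apart in the maximum norm. Distances within classes are below $\delta/2$, and distances between classes are above $\delta/2$. As in Lemma 3 of Chiu et al. (2009), both linkages complete the classes before joining any two of them.

Let $\overline{\boldsymbol W}_{\boldsymbol\alpha}$ be the mean of class $\boldsymbol\alpha$. For a permutation $\sigma$ of $\mathcal S$, the terms in $\Phi$ cancel, so

$$\sum_{\boldsymbol\alpha}(\boldsymbol\alpha-\sigma\boldsymbol\alpha)'\,\overline{\boldsymbol W}_{\boldsymbol\alpha}\ge\sum_{\boldsymbol\alpha}\Big\{B(\sigma\boldsymbol\alpha,\boldsymbol\alpha)-\frac\delta4\|\boldsymbol\alpha-\sigma\boldsymbol\alpha\|_1\Big\}\ge\frac\delta4\sum_{\boldsymbol\alpha}\|\boldsymbol\alpha-\sigma\boldsymbol\alpha\|_1.$$

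The correct labeling is therefore the only maximizer. □

### 4.2. Scoring with Many Attributes

When $2^K$ far exceeds $N$, or the traits are continuous, there may be no clusters to find. Subjects can still be scored if population norms are available. Suppose that

$$m_j(t)=\mathrm E(\boldsymbol a_j'\boldsymbol x_1-t)_+$$

is known for each item. This requires only the one-dimensional distributions of the composites $\boldsymbol a_j'\boldsymbol x_1$.

Let $N\ge2$ and $\kappa=R\{\log(2JN)/N\}^{1/2}$. Choose $\hat{\boldsymbol x}_1,\ldots,\hat{\boldsymbol x}_N\in[0,1]^K$ to maximize $\sum_i\boldsymbol W_i'\hat{\boldsymbol x}_i$, subject to

$$\frac1N\sum_i(\boldsymbol a_j'\hat{\boldsymbol x}_i-t)_+\le m_j(t)+\kappa \tag{12}$$

for all $j$ and all $t\in\{0,R/N,\ldots,(N-1)R/N\}$. With auxiliary variables for the positive parts, this is a linear program of size polynomial in $N$, $J$, and $K$. It is feasible, since the zero vectors satisfy (12).

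**Theorem 3.** *Suppose that the norms $m_j$ are known.*

(a) *In the binary case, round each $\hat x_{ik}$ to 0 or 1. Let $P_k$ be the expected proportion of subjects misclassified on attribute $k$, and let $\rho_k=\delta_k^2/(8\omega_k)$. Then*

$$\sum_k\delta_kP_k\le\sum_k\delta_k\,\frac{2e^{-\rho_k}}{\rho_k}+25J\kappa.$$

(b) *In the continuous case,*

$$\frac1{NJ}\sum_i\mathrm E\|\boldsymbol A(\hat{\boldsymbol x}_i-\boldsymbol x_i)\|^2\le\frac K{\mu^2J}+\frac{13\kappa}\mu.$$

*Proof:* Let $H$ be the event that all $JN$ averages in (12), computed at the true $\boldsymbol x_i$, are within $\kappa$ of their expectations. Hoeffding's inequality gives $\Pr(H^c)\le1/(2JN)$. Note that $R/N\le\kappa$.

On $H$ the true vectors are feasible. The averages in (12) are nonincreasing and 1-Lipschitz in $t$. Comparison at the nearest grid point below $t$ therefore gives

$$\sum_i(\boldsymbol a_j'\hat{\boldsymbol x}_i-t)_+\le\sum_i(\boldsymbol a_j'\boldsymbol x_i-t)_++3N\kappa,\qquad0\le t\le R.$$

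Integrating with respect to $\nu_j$ and summing over $j$ yields $\sum_i\{\Phi(\hat{\boldsymbol x}_i)-\Phi(\boldsymbol x_i)\}\le3NJ\kappa$. Put $\boldsymbol\Delta_i=\hat{\boldsymbol x}_i-\boldsymbol x_i$. Optimality gives $\sum_i\boldsymbol W_i'\boldsymbol\Delta_i\ge0$. Hence, on $H$,

$$\sum_iB(\hat{\boldsymbol x}_i,\boldsymbol x_i)\le\sum_i\boldsymbol E_i'\boldsymbol\Delta_i+3NJ\kappa. \tag{13}$$

For (a), we have $|E_{ik}\Delta_{ik}|\le\delta_k|\Delta_{ik}|/4+(|E_{ik}|-\delta_k/4)_+$. Lemma 5 and (13) give

$$\sum_{i,k}\delta_k|\Delta_{ik}|\le4\sum_{i,k}(|E_{ik}|-\delta_k/4)_++12NJ\kappa.$$

A misclassification requires $|\Delta_{ik}|\ge1/2$. Integrating (10) gives $\mathrm E(|E_{ik}|-\delta_k/4)_+\le\delta_ke^{-\rho_k}/(4\rho_k)$. These facts give the stated bound on $H$, with $24J\kappa$ as its last term. Since $\sum_k\delta_k\le JR$, the event $H^c$ adds at most $R/(2N)\le J\kappa$.

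For (b), write $\boldsymbol E_i=\boldsymbol A'\boldsymbol\epsilon_i$, where $\boldsymbol\epsilon_i$ contains the item residuals. Let $\boldsymbol\Pi$ be the orthogonal projection onto the column space of $\boldsymbol A$. Then

$$\boldsymbol E_i'\boldsymbol\Delta_i\le\|\boldsymbol\Pi\boldsymbol\epsilon_i\|^2/\mu+\mu\|\boldsymbol A\boldsymbol\Delta_i\|^2/4.$$

Lemma 5 and (13) give

$$\sum_i\|\boldsymbol A\boldsymbol\Delta_i\|^2\le\frac4{\mu^2}\sum_i\|\boldsymbol\Pi\boldsymbol\epsilon_i\|^2+\frac{12NJ\kappa}\mu.$$

The residuals are uncorrelated with variances at most $1/4$, so $\mathrm E\|\boldsymbol\Pi\boldsymbol\epsilon_i\|^2\le K/4$. Finally, $\mu\,\boldsymbol a_j'\boldsymbol1\le1$, so $(\boldsymbol a_j'\boldsymbol\Delta_i)^2\le R/\mu$, and $H^c$ adds at most $\kappa/\mu$ to the normalized loss. □

Suppose that $R$ and $J/\sum_k\delta_k$ are bounded. The weighted attribute error rate in (a) then tends to zero as soon as $\min_k\rho_k\to\infty$ and $N/\log(2JN)\to\infty$. No comparison of $N$ with $2^K$ is involved. In (b), the first term has the parametric order $K/J$, even though every item has its own unknown link.

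## 5. Statistics for Unrestricted Monotone Models

When additivity cannot be assumed, one may change the statistic or restrict the test. Fix a $J\times K$ matrix $\boldsymbol Q$ and binary attributes. Call $\boldsymbol V=\sum_jY_j\boldsymbol c_j$, where $Y_j$ is the response to item $j$, *universal* for $\boldsymbol Q$ if its expectation is one-to-one whenever each item is strictly increasing in each of its required attributes. The real vectors $\boldsymbol c_j$ are now arbitrary.

The following criterion adapts the determinant conditions for injectivity studied by Müller et al. (2016). It is closely related to sign-nonsingularity (Brualdi & Shader, 1995).

**Theorem 4.** *A statistic with $\boldsymbol c_j\in\mathbb R^K$ is universal for $\boldsymbol Q$ if and only if the numbers*

$$\det(\boldsymbol c_{j_1},\ldots,\boldsymbol c_{j_K}),\qquad q_{j_11}=\cdots=q_{j_KK}=1, \tag{14}$$

*include a nonzero value and do not include both signs.*

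*Proof:* Let $\boldsymbol C$ have columns $\boldsymbol c_j$. Let $\mathcal G$ be the set of $J\times K$ matrices that are positive where $\boldsymbol Q$ is one and are zero elsewhere.

Put $\boldsymbol h=\boldsymbol\alpha-\boldsymbol\beta$. The difference $p_j(\boldsymbol\alpha)-p_j(\boldsymbol\beta)$ is zero if $\boldsymbol h$ vanishes on the attributes of item $j$. It has the common sign of the nonzero entries of $\boldsymbol h$ on those attributes, if there is one. If both signs occur, any real number is a positive combination of those entries. The vector of differences is therefore $\boldsymbol\Gamma\boldsymbol h$ for some $\boldsymbol\Gamma\in\mathcal G$. Conversely, a small positive multiple of any $\boldsymbol\Gamma\boldsymbol h$ arises from linear response functions.

Universality thus means that $\boldsymbol C\boldsymbol\Gamma\boldsymbol h\ne\boldsymbol0$ for all $\boldsymbol\Gamma\in\mathcal G$ and all nonzero $\boldsymbol h\in\{0,\pm1\}^K$. Since the columns of $\boldsymbol\Gamma$ can be rescaled, this says that $\boldsymbol C\boldsymbol\Gamma$ is always nonsingular. Now

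$$\det(\boldsymbol C\boldsymbol\Gamma)=\sum\det(\boldsymbol c_{j_1},\ldots,\boldsymbol c_{j_K})\prod_k\gamma_{j_kk},$$

where the sum is over the choices in (14). The stated condition keeps this sum nonzero. If all the coefficients vanish, so does the sum. If both signs occur among them, the sum also takes both signs, because any one product can be made to dominate the others. It then vanishes somewhere on the convex set $\mathcal G$. □

Call a square zero-one matrix *sign-nonsingular* if its permanent is positive and equals the absolute value of its determinant.

**Corollary 1.**

(a) *A universal statistic with $K$ components exists if and only if $\boldsymbol Q$ has a sign-nonsingular $K\times K$ submatrix.*

(b) *The unit-weight statistic $\boldsymbol W$ is universal if and only if $\boldsymbol Q$ has rank $K$ and all its nonsingular $K\times K$ submatrices are sign-nonsingular.*

(c) *Credit each item only to the highest-numbered attribute that it requires. If every attribute receives an item, as on any complete test, the resulting $K$ sum-scores are universal.*

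(d) *Let $K=2r-1$, and let $\boldsymbol Q$ have one item for each set of $r$ attributes. The full response vector is universal, but no linear statistic with fewer than $\binom Kr$ components is.*

*Proof:* For (a), take $K$ items that give a nonzero value in (14). Every other matching of these items to the attributes multiplies that value by the sign of a permutation. Universality forces all the matchings to have the same sign, which is sign-nonsingularity. Conversely, the responses to the $K$ items of a sign-nonsingular submatrix satisfy Theorem 4.

For (b), the same argument gives necessity. For sufficiency, each value in (14) is the determinant of a matrix with unit diagonal. If it is nonzero, the matrix is sign-nonsingular, and so the determinant is positive. Rank $K$ supplies a nonzero value.

For (c), $\boldsymbol c_{j_k}=\boldsymbol e_{l(k)}$ with $l(k)\ge k$. The determinant is 1 if $l(k)=k$ for all $k$, and is 0 otherwise.

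For (d), let $\boldsymbol h\ne\boldsymbol0$, and suppose without loss of generality that it has at least as many positive as negative entries. There are at most $r-1$ negative entries, so some item avoids them all and contains a positive entry. That item separates the two patterns.

Now suppose that $\boldsymbol C$ has fewer than $J$ rows. Take $\boldsymbol d$ with $\boldsymbol C\boldsymbol d=\boldsymbol0$ and some $d_j>0$. Let $\boldsymbol h$ equal $1$ on the attributes of item $j$ and $-1$ on the other $r-1$ attributes. Every other item meets both signs. Hence $\boldsymbol d=\boldsymbol\Gamma\boldsymbol h$ for some $\boldsymbol\Gamma\in\mathcal G$, and the statistic is not universal. □

The statistic in (c) escapes Theorem 1 because it gives some required attributes zero weight. On a complete test, it also separates the patterns when the items that are not pure are merely nondecreasing. To see this, consider the score for the first attribute on which two patterns differ.

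## 6. Discussion

Attribute sum-scores are attractive because they seem to require no model. Theorem 1 identifies the assumption behind them. For binary attributes, and for continuous attributes in the presence of a regular item, they distinguish subjects on every complete test exactly when the items are additive in the scoring weights. In the continuous case, this is additive conjoint measurement in the sense of Luce and Tukey (1964), obtained here from a requirement on the scores. The same condition makes linear assignment a valid way to label clusters. For binary attributes and a known set of patterns, every separating model therefore permits labeled diagnosis without estimating item parameters.

The characterization concerns all complete tests that a model can generate. A nonadditive model may behave well on a particular test, and Proposition 1 shows that small violations can be harmless when there are few attributes. Theorem 4 gives the exact answer for a fixed Q-matrix when only strict monotonicity is assumed. For ordinal attributes with more than two levels, Lemma 2 is an exact criterion, but we have not reduced it to a simpler description.

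The procedures of Section 4 need information about the population: the set of patterns in Theorem 2, and the norms in Theorem 3. Their constants have not been optimized, and their behavior on short tests has not been examined here. It remains to determine when the norms can themselves be estimated from the sum-scores, with a sample much smaller than the number of patterns.
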